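# Dimension-Free Complexity of Stochastic Coordinate Descent with Unequal Blocks and a Known Nonsmooth Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing lets stochastic coordinate descent minimize a convex function $h+g$ whose nonsmooth part $g$ couples the coordinate blocks. We determine how many partial gradients of $h$ are needed when $g$ is known, computations with $g$ are free, and the dimension is unrestricted. The block Lipschitz constants $L_i$ of $h$ and the block smoothing constants of $g$ are arbitrary.

Suppose that a minimizer has norm at most $R$ and that block $i$ may be queried $K_i$ times in expectation, with each $K_i$ at least logarithmic in the total. For general convex $g$ the optimal error is $\Theta(R^2\sum_i L_i/K_i^2)$, against $\Theta(R^2\max_i L_i/K_i^2)$ for $g=0$. For smoothable $g$ it is given by the best split of the blocks into two groups, one treated by proximal steps and the other by smoothed coordinate steps. A new accelerated method attains these rates. The lower bound covers all randomized methods and uses exponentially large blocks.

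## 1 Introduction

We study the minimization of a convex composite function $f=h+g$ over $p$ coordinate blocks. The partial gradient of $h$ in block $i$ has Lipschitz constant $L_i$. Deng, Ho and Rangarajan [DHR13] assume that $g$ has approximations $g_\mu$ with error $\delta\mu$ and block constants $\beta_i/\mu$. Apart from a term involving the initial gap, their bound after $K$ coordinate steps is

$$O\left(\frac{\sqrt{p\delta\beta_0}\,R}{K}+\frac{pL_0R^2}{K^2}\right),\qquad L_0=\sum_iL_i,\quad \beta_0=\sum_i\beta_i,$$

where $R$ bounds the distance to a minimizer.

In applications such as total variation regularization, $g$ is known explicitly. With full gradients, a known $g$ adds nothing to the worst-case number of evaluations of $\nabla h$ [BT09]. We ask how far the bound above can be improved when only the *partial* gradients of $h$ are counted. The answer is

$$N(\epsilon)=\min_{S\subseteq\{1,\dots,p\}}\left\{\Big(\sum_{i\in S}L_i^{1/3}\Big)^{3/2}\frac{R}{\sqrt\epsilon}+\sum_{i\notin S}\Big(\frac{\sqrt{L_i}\,R}{\sqrt\epsilon}+\frac{\sqrt{\delta\beta_i}\,R}{\epsilon}\Big)\right\}.\tag{1}$$

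In unrestricted dimension, $\Theta(N(\epsilon))$ queries are necessary and sufficient for expected error $\epsilon$, provided $N(\epsilon)$ exceeds a constant multiple of $p\ln(2p)$. The implied constants are absolute. We also give a version with a separate budget for each block, and bounds for strongly convex $h$ that differ by one logarithmic factor.

**Related Work:** Smoothing [Nes05] is combined with coordinate descent in [DHR13], [FR13] and [ATFC17]. Applying the square-root sampling of [AQRY16], [NS17] to $h+g_\mu$ gives the term $S=\emptyset$ of (1). Proximal coordinate methods [FR15] avoid smoothing when $g$ is separable. Cube-root probabilities occur in [QR14], but there they depend on the unknown solution.

For nonseparable $g$, the closest methods are SEGA [HMR18] and its accelerated relative ASVRCD [HKR20]. With one sampled block per iteration and the variance bounded through the $L_i$, the strongly convex bound of [HKR20, Theorem 4.1] has leading factor $\sqrt p\sum_i\sqrt{L_i}$. For FISTA [BT09] the factor is $p\sqrt{L_0}$. Our factor satisfies

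$$\Big(\sum_iL_i^{1/3}\Big)^{3/2}\le\sqrt p\sum_i\sqrt{L_i}\le p\sqrt{L_0},$$

and each inequality can be loose by a factor approaching $\sqrt p$. Separate oracle counts have been studied for the two terms of a sum [Lan16], [IVP+20], for two blocks [KGM22], and for smooth multiblock saddle problems [NDP+26].

The block lower bounds of [HFY18] and [LG26] concern linear-span methods and place a separate chain in each block. We replace the chain of [Nes04] by a weighted tree whose paths wander among the blocks. Directions are hidden by randomization and flat regions, as in [WS16], [CDHS20].

## 2 Algorithm and Complexity Analysis

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ be a product of Euclidean spaces, each regarded as a subspace of $\mathcal X$. We consider

$$\min_{x\in\mathcal X}f(x)=h(x)+g(x),\tag{2}$$

and assume that some minimizer $x^*$ has $\|x^*\|\le R$. The function $h$ is convex and differentiable with *block constants* $L_i>0$. This means that $\|\nabla_ih(x+u)-\nabla_ih(x)\|\le L_i\|u\|$ for all $u\in\mathcal X_i$. Then $\nabla h$ is $L_0$-Lipschitz [Nes12], and

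$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac{\|\nabla_ih(x)-\nabla_ih(y)\|^2}{2L_i}.\tag{3}$$

To see (3), take a gradient step in block $i$ from $x$ on the nonnegative function $h(\cdot)-h(y)-\langle\nabla h(y),\cdot-y\rangle$. For $g$ we use the notion of [DHR13], with every $\mu>0$ available.

**Definition 1 (Block Coordinate Smoothability:)** *Let $\delta>0$ and $\mathbf B=(\beta_1,\dots,\beta_p)\ge0$. A convex function $g$ is $(\delta,\mathbf B)$-smoothable if there are convex differentiable functions $g_\mu$, nondecreasing in $\mu>0$, with block constants $\beta_i/\mu$ and with $g\le g_\mu\le g+\delta\mu$. We write $\mathbf B=\infty$, and set every $\beta_i=\infty$, when $g$ is only assumed closed, proper and convex.*

**An Example:** Let $g(x)=\|Ax\|$, and let $A_i$ be the restriction of the linear map $A$ to $\mathcal X_i$. Nesterov's approximation

$$g_\mu(x)=\max_{\|u\|\le1}\{\langle Ax,u\rangle+\delta\mu(1-\|u\|^2)\}\tag{4}$$

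shows that $g$ is $(\delta,\mathbf B)$-smoothable whenever $\|A_i\|^2\le2\delta\beta_i$ for all $i$. Our lower bounds use only nonsmooth terms of this form.

**Oracle Model:** Fix $p,R,\delta,\mathbf B$ and the $L_i$. An instance is a problem (2) with these parameters and any finite block dimensions. A method is told everything except $h$, including $g$ and all the $g_\mu$. A query $(x,i)$ returns $h(x)$ and $\nabla_ih(x)$. The queries, the stopping time and the output are measurable functions of earlier answers and a random seed.

The *error* of a method is the supremum over instances of $Ef(x_{\rm out})-f(x^*)$. It has *budget* $\mathbf K=(K_1,\dots,K_p)$ if, on every instance, it queries block $i$ at most $K_i$ times in expectation. Arithmetic and storage are not charged.

**Optimization Algorithm:** Choose a set $S$ of blocks and a parameter $\mu>0$. Put $\hat g=g$ if $S$ contains every block, and $\hat g=g_\mu$ otherwise. Let $\hat f=h+\hat g$ and $M_i=L_i+\beta_i/\mu$. Choose sampling rates $r_i>0$ such that

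$$\sum_{i\in S}\pi_i\le1,\ \text{ where }\pi_i=\frac{16L_i}{r_i^2},\qquad\text{and}\qquad 16M_i\le r_i^2\ \text{ for }i\notin S.\tag{5}$$

Blocks outside $S$ take accelerated coordinate steps on $\hat f$, as in [NS17]. Each block $i\in S$ remembers the point $y^i$ at which it was last queried. The stored partial gradients drive a joint proximal step, which is then corrected in the manner of [MS13].

To pay for the staleness of these gradients, we pull the iterate toward every $y^i$. This is the negative momentum of [All17], used with a table of points in [ZDS+19]. Here each pull is tuned to the sampling rate of its own block, so rarely queried blocks do not slow down the others. Sums involving $\pi_i$, $b_i$ or $y^i$ run over $i\in S$.

---

**Algorithm 1: Multirate Coordinate Smooth Approximation**

**Input:** $S$, $\mu$, rates satisfying (5), and a final time $\bar s$.

**Initialize:** $x=\arg\min_u\{\langle\nabla h(0),u\rangle+\hat g(u)+\frac{L_0}2\|u\|^2\}$, $v=0$ and $s=L_0^{-1/2}$. For $i\in S$, set $y^i=x$ and store $\nabla_ih(y^i)$.

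**while** $s<\bar s$ **do**

1. Set $\tau=1/\sum_{j=1}^p(r_j+2/s)$, $P_i=\tau(r_i+2/s)$ and $s_+=s+\tau$.
2. Set $a=(1+\sum\pi_i)(s_+^2-s^2)$, $b_i=\pi_i\big(s^2-(1-P_i)s_+^2\big)$ and $W=s^2+a+\sum b_i$.
3. Set $z=(s^2x+av+\sum b_iy^i)/W$, and compute
$$y=\arg\min_{u:\ u_j=z_j\ (j\notin S)}\Big\{\sum\langle\nabla_ih(y^i),u\rangle+\hat g(u)+\frac W{2a^2}\|u-z\|^2\Big\},\qquad d=\frac{W(z-y)}{a^2}.$$
4. Sample a block $i$ with probability $P_i$ and query $\nabla_ih(y)$.
   - If $i\in S$, set $e_i=\nabla_ih(y)-\nabla_ih(y^i)$, $x\leftarrow y$ and $y^i\leftarrow y$.
   - If $i\notin S$, set $e_i=\nabla_i\hat f(y)$ and $x\leftarrow y-e_i/M_i$.
5. Set $v\leftarrow v-a(d+e_i/P_i)$ and $s\leftarrow s_+$.

**output:** $x$

---

For a budget $\mathbf K$, put $K=\sum_iK_i$, $\alpha_i=L_iR^2/K_i^2$ and $\gamma_i=\sqrt{\delta\beta_i}\,R/K_i$. With an empty maximum equal to zero, define

$$\mathcal E=\min_S\Big\{\sum_{i\in S}\alpha_i+\max_{i\notin S}(\alpha_i+\gamma_i)\Big\}.\tag{6}$$

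Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1** *Let all $K_i\ge1$. Every method with budget $\mathbf K$ has error at least $c\,\mathcal E$. With suitable parameters, Algorithm 1 has error at most $98\,\mathcal E$ and queries block $i$ at most $\frac34K_i+3\ln K+2$ times in expectation. Hence, if all $K_i\ge8+12\ln K$, the optimal error with budget $\mathbf K$ is $\Theta(\mathcal E)$.*

**Theorem 2** *Let $Q(\epsilon)$ be the infimum, over methods with error at most $\epsilon$, of the worst-case expected total number of queries. Then*

$$cN(\epsilon)\le\max\{Q(\epsilon),p\}\le C\big(N(\epsilon)+p\ln(2p)\big).$$

*Define $Q_\sigma(\epsilon)$ in the same way for instances with $\sigma$-strongly convex $h$. If $0<2\sigma\le\min_iL_i$ and $\epsilon\le\sigma R^2$, then*

$$cN_\sigma\le\max\{Q_\sigma(\epsilon),p\}\le CN_\sigma\ln\frac{L_0R^2}{\epsilon},$$

*where $N_\sigma$ is (1) with $R$ replaced by $\sqrt{\epsilon/\sigma}$.*

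For $\mathbf B=0$, formula (6) gives $\max_i\alpha_i$, and the best budgets are proportional to $\sqrt{L_i}$. For $\mathbf B=\infty$ it gives $\sum_i\alpha_i$, and the best budgets are proportional to $L_i^{1/3}$. For equal blocks, (1) is of the order of the smaller of the bounds of [DHR13] and FISTA.

With unequal blocks, a proper split can be essential. Let all $L_i=L$, let $\beta_i\ge kL\epsilon/\delta$ on $k$ blocks, and let $\beta_i=0$ elsewhere. Then $N(\epsilon)=\Theta\big((p+k^{3/2})\sqrt{LR^2/\epsilon}\big)$. For $1\le k\le p^{2/3}$ and large $\beta_i$, both extreme choices of $S$ lose a factor $\Omega(\sqrt p)$.

**Convergence Analysis:** Fix $u\in\operatorname{dom}\hat f$. Write $\Delta(x)=\hat f(x)-\hat f(u)$ and

$$\Phi=s^2\Big(\Delta(x)+\sum\pi_i\Delta(y^i)\Big)+\tfrac12\|v-u\|^2.$$

**Lemma 1** *An iteration of Algorithm 1 does not increase $\Phi$ in conditional expectation. If the loop starts at $s=s_0<\bar s$, the expected number of its queries to block $i$ is at most*

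$$\tfrac32r_i\bar s+3\ln\frac{3\bar s}{2s_0}.\tag{7}$$

*Proof.* Since $s_+^2-s^2\le2s_+\tau$, we have $a\le4s_+\tau$ and

$$b_i=\pi_i\big(P_is_+^2-(s_+^2-s^2)\big)\ge\pi_i\tau r_is_+^2>0.$$

Together with $P_i\ge\tau r_i$ and (5), this gives

$$\frac{a^2}{P_i}\le\frac{16s_+^2\tau}{r_i}\le D_i,\qquad\text{where }D_i=\begin{cases}b_i/L_i,&i\in S,\\ s_+^2P_i/M_i,&i\notin S.\end{cases}\tag{8}$$

Define $e_i$ by step 4 for every block, sampled or not, and let $e=\sum_{i=1}^pe_i$. The optimality condition in step 3 shows that $\xi=d+e$ is a subgradient of $\hat f$ at $y$.

Expanding step 2 gives $W=s_+^2(1+\sum\pi_iP_i)$. A step in a block $i\notin S$ decreases $\hat f$ by at least $\|e_i\|^2/(2M_i)$. Thus the first term of $\Phi$ changes in expectation by at most

$$W\Delta(y)-s^2\Delta(x)-\sum b_i\Delta(y^i)-\tfrac12\sum_{i\notin S}D_i\|e_i\|^2.$$

Apply the subgradient inequality at $x$ and $u$, with weights $s^2$ and $a$. At each $y^i$ apply its strengthening by (3), with weight $b_i$. Since

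$$Wy-s^2x-\sum b_iy^i-au=-a^2d+a(v-u),$$

the expected change is at most

$$-a^2\langle\xi,d\rangle+a\langle\xi,v-u\rangle-\tfrac12\sum_{i=1}^pD_i\|e_i\|^2.$$

The second term of $\Phi$ changes in expectation by

$$-a\langle\xi,v-u\rangle+\frac{a^2}2\Big(\|d\|^2+2\langle d,e\rangle+\sum_{i=1}^p\frac{\|e_i\|^2}{P_i}\Big).$$

By (8), the sum is at most $-a^2\|d\|^2/2\le0$.

The sequence of times $s$ is deterministic, and $\tau\le s/2$. So the loop ends with $s\le3\bar s/2$, and $2\tau/s\le3\ln(s_+/s)$. Summing $P_i=r_i\tau+2\tau/s$ over the iterations gives (7). ∎

*Proof of the upper bounds.* The standard proximal gradient inequality shows that the initial point satisfies $\hat f(x)-\hat f(x^*)\le L_0R^2/2$.

For Theorem 1, take $S$ attaining (6), and set

$$\mu=\mathcal E/\delta,\qquad r_i=4K_i\sqrt{\mathcal E}/R,\qquad\bar s=R/(8\sqrt{\mathcal E}).$$

Then $\pi_i=\alpha_i/\mathcal E$ on $S$, and $M_iR^2/K_i^2=\alpha_i+\gamma_i^2/\mathcal E\le\mathcal E$ outside $S$. So (5) holds.

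Take $u=x^*$. Initially $\Phi\le3R^2/2$. At every point, $\Delta\ge f-f(x^*)-\delta\mu\ge-\delta\mu$. Lemma 1 therefore yields

$$Ef(x)-f(x^*)\le\frac{3R^2}{2\bar s^2}+2\delta\mu=98\,\mathcal E.$$

All $\alpha_i\le\mathcal E$, so $3\bar s/(2s_0)\le R\sqrt{L_0/\mathcal E}\le K$. The query count follows from (7) and the at most two initial queries per block.

For Theorem 2, put $\ell_i=L_iR^2/\epsilon$ and $m_i=\sqrt{\delta\beta_i}\,R/\epsilon$, and take $S$ attaining (1). Define

$$n_i=\ell_i^{1/3}\Big(\sum_{j\in S}\ell_j^{1/3}\Big)^{1/2}\quad(i\in S),\qquad n_i=\sqrt{\ell_i}+m_i\quad(i\notin S).$$

These numbers sum to $N(\epsilon)$. The budget $K_i=1+200n_i$ has $\mathcal E\le\epsilon/200^2+\epsilon/200\le\epsilon/100$. Now apply the bound just proved, with $p\ln K\le p\ln p+K$.

In the strongly convex case, take $S$ attaining $N_\sigma$, let $\mu=\epsilon/(2\delta)$, and let $u$ minimize $\hat f$. Use the rates $r_i=4L_i^{1/3}(\sum_{j\in S}L_j^{1/3})^{1/2}$ on $S$ and $r_i=4\sqrt{M_i}$ elsewhere. After initialization, run the loop repeatedly from $s=\sigma^{-1/2}$ to $\bar s=\sqrt{6/\sigma}$. Before each run, reset $v$ and all $y^i$ to the current $x$.

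Each run starts with $\Phi\le3\Delta(x)/\sigma$, so it halves $E\Delta(x)$. It costs $O(p+N_\sigma)=O(N_\sigma)$ queries, because $N_\sigma\ge\sum_i\sqrt{L_i/\sigma}\ge p$. Initially $\Delta(x)\le(L_0R^2+\epsilon)/2$, and it suffices to reach $E\Delta(x)\le\epsilon/2$. ∎

**Lower Bound:** All the lower bounds follow from one statement.

**Proposition 1** *Let $I$ be a nonempty set of blocks and let $\epsilon>0$. For $i\in I$, let $n_i\ge1$ and $\omega_i>0$, with $\sum_{i\in I}\omega_i=1$. Assume one of the following:*

*(a) $\omega_i\epsilon\le L_iR^2/n_i^2$ and $\epsilon\le\sqrt{\delta\beta_i}\,R/n_i$ for all $i\in I$;*

*(b) $\epsilon\le L_iR^2/n_i^2$ for all $i\in I$.*

*Let $k_i$ be the number of queries a method makes to block $i$. Suppose that on every instance $E\sum_{i\in I}\omega_ik_i/n_i\le1$ and $E\sum_{i=1}^pk_i\le K$, for some finite $K$. Then the method has error at least $c_0\epsilon$, where $c_0=1/(4\cdot10^6)$.*

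The instance will hide one direction for each word over the alphabet $I$, up to a fixed length. A method discovers this direction only when the word is a subsequence of its sequence of queried blocks. We first bound the weight of such words.

For a probability vector $q$ on $I$, give a word $w$ the *weight* $q_w$, the product of the probabilities of its letters. The empty word has weight one. The next proof combines the standard recurrence for distinct subsequences (see [ERW08]) with the argument behind the square-root rule of broadcast scheduling [AW85].

**Lemma 2** *If a string over $I$ contains each letter $i$ exactly $k_i$ times, then its distinct subsequences have total weight at most $2\big/\sum_i\frac{q_i}{k_i+1}$.*

*Proof.* Let the string have length $T$. Let $V_t$ be the total weight of the distinct subsequences of its first $t$ letters, so $V_0=1$, and put $V_{-1}=0$. Let $l_i(t)$ be the position of the last $i$ among those letters, or $0$ if there is none.

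The subsequences ending in $i$ have total weight $q_iV_{l_i(t)-1}$. Hence $V_t=1+\sum_iq_iV_{l_i(t)-1}$, that is,

$$\sum_iq_i\big(V_t-V_{l_i(t)-1}\big)=1.\tag{9}$$

For fixed $i$, the set $\{0,\dots,T\}$ splits into $k_i+1$ intervals $[a,b]$ on which $l_i(t)=a$. On each of them,

$$\sum_{t=a}^b(V_t-V_{t-1})(V_t-V_{a-1})\ge\tfrac12(V_b-V_{a-1})^2.$$

The increments $V_b-V_{a-1}$ sum to $V_T$, so their squares sum to at least $V_T^2/(k_i+1)$. Multiplying (9) by $V_t-V_{t-1}$ and summing over $t$ gives $V_T\ge\frac12V_T^2\sum_iq_i/(k_i+1)$. ∎

**The Hard Instance:** Our functions do not depend on the blocks outside $I$, and we omit those blocks from $x$. Put

$$\bar n=\sum_{i\in I}\omega_in_i,\qquad n=\lceil32\bar n\rceil,\qquad\theta_i=\frac{n_i}{\bar n},\qquad q_i=\omega_i\theta_i,\qquad\chi_i=\theta_i\sqrt{\omega_i}.$$

Then $q$ is a probability vector, $\chi_i\sqrt{\omega_i}=q_i$, and $1\le n\theta_i\le33n_i$.

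Let $\mathcal W$ be the set of words of lengths $1,\dots,n$. Its total weight is $n$. Write $|w|$ for the length of $w$ and $i(w)$ for its last letter. For every $w\in\mathcal W$ introduce:

- a variable $z_w\in\mathbb R^D$ in block $i(w)$;
- a variable $y_{w,j}\in\mathbb R^D$ in block $j$, for each $j\in I$;
- a hidden unit vector $u_w\in\mathbb R^D$.

Let $\bar y_w=\sum_j\chi_jy_{w,j}$. Define vectors $a_w$ and a linear map $A$ by

$$\langle a_w,x\rangle=\langle u_w,\bar y_w\rangle-\sum_{i\in I}\chi_i\langle u_{wi},z_{wi}\rangle,$$

$$(Ax)_w=\sqrt{\min\{1,\theta_{i(w)}\}}\,\Big(\bar y_w-\sqrt{\theta_{i(w)}}\,z_w\Big).$$

In $a_w$ the sum is omitted when $|w|=n$. For the empty word, $a_\emptyset$ is defined by omitting the first term. The map $A$ does not involve the hidden vectors.

The $a_w$ have disjoint supports, and the part of each in block $i$ has squared norm at most $2\chi_i^2$. The components $(Ax)_w$ also use disjoint variables. Each uses at most two variables of block $i$, with coefficients at most $\theta_i$ in magnitude. Hence $\|A_i\|^2\le2\theta_i^2$.

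Since $\sqrt{q_w}\,\chi_i=\sqrt{q_{wi}\theta_i}$, we have

$$\langle a_\emptyset,x\rangle+\sum_{w\in\mathcal W}\sqrt{q_w}\,\langle a_w,x\rangle=\sum_{w\in\mathcal W}\sqrt{q_w}\,\Big\langle u_w,\bar y_w-\sqrt{\theta_{i(w)}}\,z_w\Big\rangle\ge-\sqrt{2n}\,\|Ax\|.\tag{10}$$

The inequality is Cauchy–Schwarz, together with $\sum_wq_w\max\{1,1/\theta_{i(w)}\}\le n\sum_i(q_i+\omega_i)=2n$.

Choose a constant $\nu$ and a penalty $G$ according to the case of Proposition 1:

- in case (a), $\nu=\min\{1/(16n^2),\ \min_i\chi_i^2/3\}$ and $G(x)=\sqrt{2n}\,\|Ax\|$;
- in case (b), $\nu=1/(16n^2)$ and $G(x)=8\|Ax\|^2$.

In both cases $G(x)\ge\sqrt{2n}\,\|Ax\|-\nu n^3$. Choose $\eta>0$ so small that $\eta|\mathcal W|\le\nu$ and $\sum_{w\in\mathcal W}(3\eta\|a_w\|+\eta^2)\le\nu$. This choice depends neither on $D$ nor on the $u_w$. Define

$$H(x)=\nu\|x\|^2+\langle a_\emptyset,x\rangle+\frac12\sum_{w\in\mathcal W}\big(\langle a_w,x\rangle-\eta\|x\|\big)_+^2,\qquad F=H+G.\tag{11}$$

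Call $w\in\mathcal W$ *active* at $x$ if $\langle a_w,x\rangle>\eta\|x\|$. Let $V(x)$ be the total weight of the active words.

**Lemma 3** *The function $H$ is strongly convex and differentiable. In case (a), $H$ has block constants $3\omega_i\theta_i^2$. In case (b), $F$ has block constants $35\theta_i^2$. In both cases the minimizer of $F$ has norm at most $2n^{3/2}$, and $F(x)-\min F\ge n/10$ whenever $V(x)\le n/2$.*

*Proof.* The gradient of each term of the sum in (11) is continuous, positively homogeneous, and locally Lipschitz away from the origin. It is therefore Lipschitz. Write $\hat x=x/\|x\|$. Where $w$ is active, the Hessian of its term is

$$(a_w-\eta\hat x)(a_w-\eta\hat x)^{\top}-\eta\big(\langle a_w,\hat x\rangle-\eta\big)(\mathrm{Id}-\hat x\hat x^{\top}).$$

This is within $3\eta\|a_w\|+\eta^2$ of $a_wa_w^{\top}$ in operator norm. At almost every other point the Hessian is zero. Thus, almost everywhere,

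$$\nu\,\mathrm{Id}\preceq\nabla^2H\preceq3\nu\,\mathrm{Id}+\sum_{w\in\mathcal W}a_wa_w^{\top}.$$

By mollification, $H$ is $\nu$-strongly convex with block constants $2\chi_i^2+3\nu$. This gives the claim in case (a). In case (b), $\chi_i^2\le\theta_i^2$ and $3\nu\le\theta_i^2$, while $G$ adds at most $32\theta_i^2$.

Let $x^\circ$ be the point with

$$z_w=(n+1-|w|)\sqrt{q_w/\theta_{i(w)}}\,u_w,\qquad y_{w,j}=(n+1-|w|)\sqrt{q_w\omega_j}\,u_w.$$

At this point $\bar y_w=(n+1-|w|)\sqrt{q_w}\,u_w$. Consequently

$$Ax^\circ=0,\qquad\langle a_\emptyset,x^\circ\rangle=-n,\qquad\langle a_w,x^\circ\rangle=\sqrt{q_w},\qquad\|x^\circ\|^2=2\sum_{k=1}^nk^2\le n^3.$$

It follows that $\min F\le F(x^\circ)\le\nu n^3-n/2$.

For every real $t$ we have $\frac12t_+^2\ge\sqrt{q_w}\,t-\frac12q_w\mathbf 1_{t>0}$. Apply this to each term of (11), and use (10) and the lower bound on $G$. We obtain

$$F(x)\ge\nu\big(\|x\|^2-\|x\|-n^3\big)-\tfrac12V(x).\tag{12}$$

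Since $V\le n$, the minimizer satisfies $\|x\|^2-\|x\|\le2n^3$, and so $\|x\|\le2n^{3/2}$. If $V(x)\le n/2$, then (12) gives $F(x)-\min F\ge n/4-2\nu n^3-\nu/4\ge n/10$. ∎

Now draw the $u_w$ independently and uniformly from the unit sphere. Let a method query $H$ in blocks $i_1,i_2,\dots$. Call a word *open at time $t$* if it is a subsequence of $i_1\cdots i_t$, and *closed* otherwise.

**Lemma 4** *Fix an integer $T$. If $D$ is large enough, the following holds for every method with probability at least $7/8$. For each $t\le T$, every word active at the query point or output produced after $t$ answers is open at time $t$.*

*Proof.* Consider a modified run in which query $t+1$ is answered with the sum in (11) restricted to the words open at time $t$.

The part of $a_w$ in block $i$ involves only $u_w$ and $u_{wi}$. If $w$ is open at time $t$, then $wi_{t+1}$ is open at time $t+1$. Hence modified answer $t+1$ is determined by the query, the vectors $u_w$ of the words open at time $t+1$, and the scalars $\langle u_w,\bar y_w\rangle$ and $\langle u_w,z_w\rangle$ for $w\in\mathcal W$.

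Fix $w$, and condition on the seed and on all other hidden vectors. Until $w$ opens, the modified run can be simulated by taking two linear measurements of $u_w$ for each point produced. Do so for the points produced after $t\le T$ answers, as long as $w$ is closed at time $t$. This uses at most $m=2T+2$ adaptive measurements.

Orthonormalize the measurement vectors as they arise. Given the earlier results, the unmeasured component of $u_w$ is rotation invariant in a space of dimension at least $D-m$. Each new measurement thus has second moment at most $1/(D-m)$. The projection of $u_w$ onto the span of the measurement vectors therefore has expected squared norm at most $m/(D-m)$.

Let $\rho=\eta/(2\|\chi\|)$. For large $D$, Markov's inequality and a union bound over $\mathcal W$ show that, with probability at least $7/8$, all these projections have norm at most $\rho$.

Assume this event, and let $x$ be the point produced after $t\le T$ modified answers. If $w$ is closed at time $t$, so is every $wi$. Hence

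$$\langle a_w,x\rangle\le\rho\|\bar y_w\|+\rho\sum_i\chi_i\|z_{wi}\|\le2\rho\|\chi\|\,\|x\|=\eta\|x\|.$$

So $w$ is inactive, and its term in (11) has zero value and zero gradient at $x$. By induction on $t$, the modified run and the true run agree. ∎

*Proof of Proposition 1.* Let $\epsilon'=\epsilon/(2\cdot10^5)$ and

$$f(x)=\frac{\epsilon'}nF\Big(\frac{2n^{3/2}x}R\Big).$$

By Lemma 3, $f$ has a minimizer of norm at most $R$. The rescaling multiplies block constants by $4n^2\epsilon'/R^2$.

In case (a), let $h$ and $g$ be the rescaled $H$ and $G$. The block constants of $h$ are at most $12\cdot33^2\omega_in_i^2\epsilon'/R^2\le L_i$. Also $g(x)=\lambda\|Ax\|$ with $\lambda=2\sqrt2\,n\epsilon'/R$, and $\lambda\theta_i\le n_i\epsilon/R\le\sqrt{\delta\beta_i}$. Hence $g$ is $(\delta,\mathbf B)$-smoothable by (4).

In case (b), let $h=f$ and $g=0$. The block constants are at most $140\cdot33^2n_i^2\epsilon'/R^2\le L_i$.

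In both cases the data given to the method are independent of the $u_w$, and one query to $H$ simulates one query to $h$. Apply Lemma 4 with $T=\lceil8K\rceil$. The method makes more than $T$ queries with probability at most $1/8$.

By Lemma 2 and Cauchy–Schwarz, the words open at termination have weight at most

$$2\sum_{i\in I}\frac{\omega_i^2(k_i+1)}{q_i}=2\bar n\sum_{i\in I}\frac{\omega_i(k_i+1)}{n_i}.$$

This has expectation at most $4\bar n\le n/8$, so it exceeds $n/2$ with probability at most $1/4$.

Therefore, with probability at least $1/2$, the words active at the output have weight at most $n/2$. Lemma 3 then gives a gap of at least $\epsilon'/10$. By averaging, some fixed choice of the $u_w$ has expected gap at least $\epsilon'/20=c_0\epsilon$. ∎

*Proof of the lower bound in Theorem 1.* Take $n_i=K_i$ and $\epsilon=\mathcal E/4$. If some $\alpha_i\ge\epsilon$, apply case (b) with $I=\{i\}$.

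Otherwise let $I=\{i:\gamma_i\ge\epsilon\}$. Taking $S=I$ in (6) gives $\sum_{i\in I}\alpha_i\ge\mathcal E/2$. So case (a) applies with $\omega_i=\alpha_i/\sum_{j\in I}\alpha_j$. ∎

*Proof of the lower bounds in Theorem 2.* The method may now adapt its budget to the instance, so we need one choice of weights that works against every allocation. Recall $\ell_i=L_iR^2/\epsilon$ and $m_i=\sqrt{\delta\beta_i}\,R/\epsilon$. Choose $Z>0$ with

$$Z=\sum_{i=1}^p\kappa_i,\qquad\kappa_i=\min\big\{\sqrt{\ell_i}+m_i,\ (Z\ell_i)^{1/3}\big\}.$$

Such a $Z$ exists by continuity, since $Z^{-1}\sum_i\kappa_i$ tends to $\infty$ as $Z\to0$ and to $0$ as $Z\to\infty$. For $S=\{i:\kappa_i=(Z\ell_i)^{1/3}\}$, each of the two terms of (1) is at most $Z$. Thus $N(\epsilon)\le2Z$.

Discard the blocks with $\kappa_i<Z/(2p)$. Every remaining block satisfies $\kappa_i\le2m_i$ or $\kappa_i\le2\sqrt{\ell_i}$. One of these two conditions therefore holds throughout a set $I$ of remaining blocks with $\sum_{i\in I}\kappa_i\ge Z/4$.

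Suppose a method has error at most $\epsilon$ and makes at most $K$ queries in expectation, where $K\ge p$. Set

$$\omega_i=\frac{\kappa_i}{\sum_{j\in I}\kappa_j},\qquad n_i=2K\omega_i,\qquad t=\frac Z{16K}.$$

Then $1\le n_i\le\kappa_i/(2t)$ and $E\sum_{i\in I}\omega_ik_i/n_i\le1/2$. Assume $t\ge1$.

If $\kappa_i\le2\sqrt{\ell_i}$ on $I$, then $L_iR^2/n_i^2\ge t^2\epsilon$. If instead $\kappa_i\le2m_i$ on $I$, then $\sqrt{\delta\beta_i}\,R/n_i\ge t\epsilon$, and $\kappa_i^3\le Z\ell_i$ gives

$$\frac{L_iR^2}{n_i^2}\ge\frac{4t^2\epsilon\,\ell_i}{\kappa_i^2}\ge\frac{4t^2\epsilon\,\kappa_i}Z\ge t^2\epsilon\,\omega_i.$$

In either case Proposition 1 applies with $t\epsilon$ in place of $\epsilon$, and it forces $t\le1/c_0$. This bound also holds when $t<1$. Hence $K\ge c_0N(\epsilon)/32$.

For the strongly convex case, take any convex instance with constants $L_i/2$ and radius $R'=\sqrt{\epsilon/\sigma}\le R$, and add $\frac\sigma2\|x\|^2$ to $h$. The new instance has block constants at most $L_i$ and a minimizer of norm at most $R'$. Expected error $\epsilon$ on it gives expected error at most $3\epsilon/2$ on the original. The value of (1) for the parameters $L_i/2$, $R'$ and $3\epsilon/2$ is at least $N_\sigma/2$, so the convex lower bound finishes the proof. ∎

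## 3 Conclusion

For convex problems with a known nonsmooth term, we have determined the dimension-free partial gradient complexity of the block smoothable class of [DHR13]. The result holds for all block constants, up to absolute factors and an additive $O(p\ln(2p))$. The optimal method takes smoothed coordinate steps on some blocks and treats the others proximally, with cube-root sampling.

Three questions are not settled here. The hard instances have dimension exponential in the budget, so better rates may hold for small blocks. The strongly convex bounds differ by a logarithm. Finally, Algorithm 1 solves a proximal subproblem at every iteration, and we have not tried to minimize that work.
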